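# The Number of Splits Required by Consistent Cross-Validation in High-Dimensional Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent Cross-Validation (CCV) chooses a model from a solution path by refitting each candidate on $r$ random subsamples of size $n_c$. The known consistency theorem requires $r\gg(n/n_c)^2$. For generalized linear models, we show that a single split is enough on a nested path, even though the path is computed from the whole dataset and the dimension may grow exponentially. This follows from a general criterion that relates $r$, $n_c$, the dimension and the number of data-dependent candidates. A matching lower bound in the Gaussian linear model shows that the criterion is sharp, including its constants. For example, with $n^\nu$ candidates and $n_c=n^a$, the critical number of splits is $2\nu/\min(a,1-a)$, which is smallest at $n_c=\sqrt n$.

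## 1 Introduction

Penalized likelihood methods, such as LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), reduce a regression problem with $p$ variables to a path of candidate models. One model must then be chosen. Information criteria do this with a penalty that grows with $\log p$ (Chen and Chen, 2008; Fan and Tang, 2013). Cross-validation does it by fitting on $n_c$ observations, validating on the others, and averaging over $r$ splits. Its cost is proportional to $r$.

For linear models of fixed dimension, Shao (1993) proved consistency of Monte Carlo cross-validation when $n_c\to\infty$, $n_c/n\to0$ and
$$r\gg (n/n_c)^2. \tag{1}$$
Feng and Yu (2013) introduced CCV, which applies this scheme to the active sets of a high-dimensional solution path. Their main result (Theorem 2) asserts consistency for generalized linear models (GLM) under (1). The published version (Feng and Yu, 2019, Theorem 1) keeps this requirement. At $n_c=\sqrt n$, which they recommend for linear regression, (1) asks for many more splits than observations. Yet the simulations in Feng and Yu (2013) succeed with $r=50$ and $n=500$.

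The closest result with few splits is that of Yang (2007), who showed that one split can identify the better of two procedures; see also Lei (2025). There the procedures use the construction data only. In CCV the candidates have been selected from $p$ variables with the help of the validation responses, and their number may diverge. Arlot and Lerasle (2016) studied the effect of the number of splits on the risk in density estimation, which is a different objective from identifying a model.

This paper makes three contributions.

1. We replace (1) by a criterion that covers data-dependent candidate families ranging from a single path to all subsets of limited size. On a nested path it allows $r=1$.
2. We prove that the criterion is sharp when the true model is a candidate.
3. We treat correct candidates that do not contain the optimal model. In that case $r$ must diverge in general, but a rate much slower than (1) suffices.

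Section 2 gives the setup and conditions. Section 3 contains the criterion and its converse, and Section 4 treats non-nested correct models. Section 5 discusses the scope of the results. The proofs of the theorems are in the Appendix.

## 2 Model Setup and Conditions

### 2.1 GLM and Candidate Models

Let $x_1,\dots,x_n\in\mathbb R^p$ be deterministic, and let $y_1,\dots,y_n$ be independent with densities
$$c(y,\phi)\exp\{[y\,x_i'\beta-b(x_i'\beta)]/\phi\}.$$
The function $b$ and the dispersion $\phi>0$ are fixed, and $p\to\infty$ as $n\to\infty$. Write
$$\mathcal O=\{l:\beta_l\ne0\},\qquad d_0=|\mathcal O|\ge1,\qquad \beta_*=\min_{l\in\mathcal O}|\beta_l|,\qquad H=\frac1n\sum_{i=1}^n\ddot b(x_i'\beta)x_ix_i'.$$

The candidate family $\mathcal A$ is a collection of subsets of $\{1,\dots,p\}$. It may be any measurable function of the whole dataset, so the penalty that generates it is arbitrary. A candidate is *correct* if it contains $\mathcal O$. The *optimal model* $\alpha_*$ is the smallest correct candidate, with ties broken by a fixed rule. It need not equal $\mathcal O$.

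### 2.2 Consistent Cross-Validation

For $s\subset\{1,\dots,n\}$, let $L_s(\gamma)=|s|^{-1}\sum_{i\in s}[b(x_i'\gamma)-y_ix_i'\gamma]$.

**Algorithm 1.** (CCV; Feng and Yu, 2013)

S1. Obtain $\mathcal A$ from all $n$ observations.

S2. Draw construction sets $s_1^c,\dots,s_r^c$ of size $n_c$ uniformly, independently of each other and of the data. Their complements $s_h$, of size $n_v=n-n_c$, are the validation sets.

S3. Let $\hat\beta_{h,\alpha}$ minimize $L_{s_h^c}$ over vectors supported on $\alpha$. Return a minimizer $\hat\alpha\in\mathcal A$ of
$$\hat\Gamma_\alpha=\frac1r\sum_{h=1}^rL_{s_h}(\hat\beta_{h,\alpha}).$$

If $\hat\beta_{h,\alpha}$ does not exist, its validation loss is set to $+\infty$. CCV is *consistent* if $P\{\hat\alpha=\alpha_*\}\to1$. Throughout,
$$\kappa=n/n_c .$$

### 2.3 Conditions

Below, $c_b,c_*,c^*$ are positive constants, while $K,k,q,p_0,N$ are deterministic and may depend on $n$.

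**Condition 1. (GLM Condition)** The function $b$ is three times differentiable on $\mathbb R$, with $\ddot b>0$ and $|\dddot b|\le c_b\ddot b$.

Linear, logistic and Poisson regression satisfy this condition.

**Condition 2. (Design Condition)** For some $K\ge1$, all $|x_{il}|$ and all $\ddot b(x_i'\beta)$ are at most $K$. Moreover, $c_*\|u\|_2^2\le u'Hu\le c^*\|u\|_2^2$ whenever $\|u\|_0\le2q$.

The second part is the sparse Riesz condition of Zhang and Huang (2008). Our bounds are uniform over such designs, so they apply to random designs that satisfy Condition 2 with probability tending to one. No assumption is made on the information matrices of the individual splits.

**Condition 3. (Candidate Condition)** Let $k\ge0$, $N\ge1$ and $d=d_0+k\le q$. With probability tending to one:

- a correct candidate exists, and $|\alpha_*|\le d$;
- each candidate has at most $q$ variables, and the union of the candidates has at most $p_0$;
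- for each $j\ge1$, at most $N^j$ candidates satisfy $|\alpha\triangle\alpha_*|=j$.

Thus $k$ bounds the number of false positives in $\alpha_*$. We call $N$ the *width* of the family. One can take $N=2$ for a nested path, $N=R$ for a path evaluated at $R$ tuning parameters, and $N=p$ for any family.

**Condition 4. (Growth Condition)** With $M=K+\log(nrp_0)$,
$$\eta:=M^{10}(q^2+d^3)/n_c\to0 .$$

The power of $M$ has not been optimized. The condition involves $p_0$ rather than $p$, and $p_0\le q$ on a nested path. In particular, $\log p$ may be much larger than $n_c$.

**Condition 5. (Beta-Min Condition)** $n_c\beta_*^2\gg(k+1)(1+r^{-1}\log d)$.

If $k$ is bounded, $r\ge\log d$ and $n_c\asymp n/\log p$, this is the usual condition $\beta_*\gg\sqrt{\log p/n}$. Proposition 1 below shows that the signal has to be measured on the scale of $n_c$.

## 3 Asymptotic Behavior of CCV with Few Splits

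### 3.1 A Criterion for Consistency

We begin with an informal explanation. If $\alpha$ adds one noise variable to $\mathcal O$, then
$$\frac{2n_c}{\phi}(\hat\Gamma_\alpha-\hat\Gamma_{\mathcal O})\approx\frac1r\sum_{h=1}^r\zeta_h^2-\frac{W^2}{\kappa}.$$
Here $W$ is the score statistic of that variable in the whole sample, and $\zeta_h$ is the standardized difference between its construction score and its whole-sample score. A path algorithm can make $W^2$ as large as $2\log p$. It cannot make the $\zeta_h$ small, because it does not see the splits. So the average of the $\zeta_h^2$ need not be close to its mean. It only has to stay above $W^2/\kappa$ for the candidates actually offered.

To make this precise, define
$$\Psi_n(z,\Lambda)=\sup_{0\le\lambda\le\Lambda}\Big\{z\,r\log(1+\lambda)-2\theta(k+1)\log p-2(1-\theta)_+\log N\Big\},\qquad\theta=\frac{\lambda r}{\kappa}. \tag{2}$$
In this subsection we assume that
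$$P\{\text{every correct candidate contains }\alpha_*\}\to1. \tag{3}$$
Given Condition 3, this holds for every nested path and for every family that contains $\mathcal O$.

**Theorem 1.** *Assume Conditions 1–5 and (3). If $\Psi_n(1-\delta,1/\eta)\to\infty$ for some fixed $\delta\in(0,1)$, then*
$$P\{\hat\Gamma_\alpha>\hat\Gamma_{\alpha_*}\text{ for all }\alpha\in\mathcal A\setminus\{\alpha_*\}\}\to1 .$$
*In particular, CCV is consistent.*

**Corollary 1.** *Assume Conditions 1–5, (3) and $(k+1)n_c\log p/n\to0$. Let $\Lambda=\min\{1/\eta,\ \kappa/[(k+1)\log p]\}$. Then CCV is consistent if, for some fixed $\delta>0$,*
$$r\ge(2+\delta)\frac{\log N}{\log\Lambda}.$$
*If $N$ is bounded, a single split suffices.*

*Proof.* We have $\Lambda\to\infty$. Taking $\lambda=\Lambda$ in (2) gives $\Psi_n(z,1/\eta)\ge r\{[z-2/(2+\delta)]\log\Lambda-2\}$. This diverges for fixed $z\in(2/(2+\delta),1)$. ∎

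For example, let $K$ and $d$ be bounded, let $\beta_*$ be bounded away from zero, and let $\log p=n^{a_0}$ with any $a_0\in(0,1)$. Take $n_c=n^a$ with $0<a<1-a_0$, and a nested path stopped at size $n_c^{1/3}$. Under Conditions 1–3, CCV is consistent with $r=1$, whereas (1) requires $r\gg n^{2-2a}$.

### 3.2 Sharpness of the Criterion

Consider the following model.

**Model G.** The $x_i$ are i.i.d. $N(0,I_p)$, and $y_i=x_i'\beta+\varepsilon_i$ with independent standard normal errors. The size $d_0$ is fixed, $\kappa\to\infty$, $n_c\ge n^c$ for some $c>0$, and $r+\log p=n^{o(1)}$.

Let $e$ be the whole-sample least squares residual of model $\mathcal O$. For an integer $1\le N\le p$, take the $\min(N,p-d_0)$ noise variables whose columns have the largest absolute inner product with $e$. Let $\mathcal A_N$ consist of $\mathcal O$ and the models $\mathcal O\cup\{l\}$ for these variables $l$. This family has $k=0$ and width $N$. For $N=1$ it represents one step of a greedy path, and for $N=p$ it contains every one-variable extension of $\mathcal O$.

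**Theorem 2.** *In Model G, let $\mathcal A\supset\mathcal A_N$, fix $\delta>0$, and put $k=0$ in (2).*

*(i) If CCV is consistent, then $\Psi_n(1+\delta,n_c)\to\infty$.*

*(ii) If $\Psi_n(1+\delta,n_c)\to-\infty$, then $P\{\hat\alpha=\mathcal O\}\to0$.*

To compare the two theorems, take $\mathcal A=\mathcal A_N$ and $n_c\beta_*^2\to\infty$. With probability tending to one, Condition 2 holds with $K=2\sqrt{\log(np)}$ and $q=d_0+1$, because the entries of $H-I$ are uniformly $O(\sqrt{\log p/n})$. Hence $1/\eta=n_c^{1-o(1)}$. Replacing $\lambda\le n_c$ by $\min(\lambda,1/\eta)$ multiplies $\log(1+\lambda)$ by $1-o(1)$ and does not increase the amount subtracted in (2). Therefore
$$\Psi_n(1-\delta,n_c)\to\infty\quad\Longrightarrow\quad\text{CCV is consistent}\quad\Longrightarrow\quad\Psi_n(1+\delta,n_c)\to\infty .$$
Three cases have a simple explicit form.

**Corollary 2.** *In Model G, let $\mathcal A=\mathcal A_N$ and $n_c\beta_*^2\to\infty$.*

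*(i) If $r$ and $N$ are bounded, CCV is consistent if and only if $n_c\log p/n\to0$.*

*(ii) Let $r$ be fixed, $n_c=n^{a+o(1)}$ and $N=n^{\nu+o(1)}$, with $0<a<1$ and $\nu>0$. Then $P\{\hat\alpha=\mathcal O\}$ tends to one if $r>r_*$ and to zero if $r<r_*$, where*
$$r_*=\frac{2\nu}{\min(a,1-a)}.$$

*(iii) Let $N=p$ and $F=r\log(1+\min\{\kappa/r,\,n_c\})$. Then $P\{\hat\alpha=\mathcal O\}$ tends to one if $\liminf F/\log p>2$ and to zero if $\limsup F/\log p<2$.*

*Proof.* The positive statements in (i) and (ii) follow from Corollary 1. For the one in (iii), take $\lambda=\min(\kappa/r,n_c)$ in (2), so that the amount subtracted is $2\log p$.

If $r$ and $\kappa/\log p$ are bounded along a subsequence, then $\Psi_n(2,n_c)$ is bounded above along it. This completes (i).

For the other negative statements, define $F$ as in (iii). For $\lambda\le n_c$ we have $r\log(1+\lambda)\le\max(\theta,1)F$, while the amount subtracted in (2) is at least $2\max(\theta,1)\log N$. In both cases $(1+\delta)F-2\log N\to-\infty$ for small $\delta$, so Theorem 2(ii) applies. ∎

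Part (ii) shows that reducing $n_c$ saves splits only down to $n_c=\sqrt n$. Below that size, the error from refitting the true coefficients, which the informal expansion omits, dominates $W^2/\kappa$. At $n_c=\sqrt n$, any fixed $r>4\nu$ suffices, compared with $r\gg n$ in (1).

Theorem 2 also shows that a requirement linking $\kappa$ to $\log p$, which the statement of Feng and Yu (2013) does not contain, is unavoidable. If $\limsup\kappa/\log p<2$, then $\Psi_n(1+\delta,n_c)\le0$ for small $\delta$, even when $N=1$. The next result explains the form of Condition 5.

**Proposition 1.** *In Model G, let $d_0=1$, $\mathcal A=\{\emptyset,\mathcal O\}$ and $n_c\beta_*^2\to0$. Then $P\{\hat\alpha=\emptyset\}\to1$.*

*Proof.* Regard $x_i$ and $\beta$ as scalars. Put $u_h=\hat\beta_{h,\mathcal O}-\beta$ and $v_h=n_v^{-1}\sum_{i\in s_h}x_i^2$. Then $2n_c(\hat\Gamma_{\mathcal O}-\hat\Gamma_\emptyset)$ is the average over $h$ of
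$$n_cv_hu_h^2-n_cv_h\beta^2-\frac{2n_c}{n_v}(\beta+u_h)\sum_{i\in s_h}x_i\varepsilon_i .$$
The last two terms tend to zero in $L^1$. The first is nonnegative and converges in law to $\chi_1^2$. If its average is at most $x$, then at least half of its $r$ values are at most $2x$. By Markov's inequality, this has probability at most $2P\{\chi_1^2\le2x\}+o(1)$. Let $x\downarrow0$. ∎

## 4 Non-Nested Correct Models

When (3) fails, CCV has to compare correct models with different false positives. Their construction errors no longer cancel, and some averaging is needed.

**Theorem 3.** *Assume Conditions 1–5 with $k\ge1$, $k^2\eta\to0$ and $kn_c\log p/n\to0$.*

*(i) Suppose $|\mathcal A|\le R$ for a deterministic $R\ge2$, and $r\gg k^2\log R$. Then, with probability tending to one, $\hat\alpha$ is a correct candidate of the smallest size.*

*(ii) Suppose $\mathcal A=\{\mathcal O\cup\{1\},\mathcal O\cup\{2,3\}\}$ with $1,2,3\notin\mathcal O$, and $r$ is bounded. Then CCV is inconsistent.*

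When $k$ and $R$ are bounded, any $r\to\infty$ therefore suffices, and this cannot be improved.

For comparison, Feng and Yu (2019) assume $d^*=o(\kappa)$ and $R=o(e^{\kappa/d^*})$ for a quantity $d^*\ge|\alpha_*|$. Taking $k\le d^*$, these assumptions give $k^2\log R=o(\kappa^2)$. So the requirement on $r$ in (i) is strictly weaker than (1) in their setting.

## 5 Discussion

The number of splits that CCV needs is governed by the width of the candidate family and by whether the correct candidates contain the optimal model. The splits have to prevent an accidentally small construction error. They do not have to approximate the average over all possible splits.

The conditions used here are not all weaker than those of Feng and Yu. Their assumption on the information matrices of the splits is replaced by Conditions 2 and 4, which add an upper eigenvalue bound and keep the candidate size below $\sqrt{n_c}$. The requirements on $\kappa/\log p$ and $n_c\beta_*^2$ are also additional, although Section 3.2 shows that neither can be omitted. Sharpness is proved in Model G with $k=0$. We do not claim that the dependence on $k$ is optimal, or that $\eta$ has the best dependence on $d$ and $q$ when these grow polynomially.

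## 6 Appendix

### 6.1 Notation and Bounds for the Whole Sample

In Sections 6.1–6.3, Conditions 1–4 hold, $\kappa\ge\log p$, and $\delta\in(0,1/10]$ is fixed. The positive constants $c,C$ depend only on $\delta,\phi,c_b,c_*,c^*$, and $n$ is large. Note that $M\to\infty$, $\kappa\to\infty$ and $\log d\le M$.

Call a vector *sparse* if it has at most $2q$ nonzero entries. Write $\langle u,v\rangle=u'Hv$ and $\|u\|^2=u'Hu$. For $|U|\le2q$, let $E_U$ be the space of vectors supported on $U$, with this inner product. For $A\subset U$, let $P_A$ be the orthogonal projection onto $E_A$.

Put $\varepsilon_i=y_i-\dot b(x_i'\beta)$ and $\psi_i=\varepsilon_ix_i$. Let $\bar S$ and $\hat\Sigma$ be the mean and covariance (with divisor $n$) of $\psi_1,\dots,\psi_n$, and let $S_h$ be their mean over $s_h^c$. Define $\bar g,g_h,\xi_h\in E_U$ by
$$\langle\bar g,u\rangle=\bar S'u,\qquad\langle g_h,u\rangle=S_h'u\quad(u\in E_U),\qquad\xi_h=g_h-\bar g .$$
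Their projections onto a given subspace do not depend on the choice of $U$.

A *pair* $(B,\alpha)$ consists of distinct sets with $\mathcal O\subset B$, $|B|\le d$ and $|\alpha|\le q$. For a pair, set
$$U=\alpha\cup B,\quad A=\alpha\cap B,\quad m=|\alpha\setminus B|,\quad t=|B\setminus\alpha|,\quad j=m+t .$$
In $E_U$, the projections $Q_\alpha=P_\alpha-P_A$, $Q_B=P_B-P_A$ and $Q=I-P_A$ have ranks $m$, $t$ and $j$. Define
$$V=\frac n\phi\|Q\bar g\|^2,\qquad Y_h^\alpha=\frac{n_c}\phi\|Q_\alpha\xi_h\|^2,\qquad Y_h^B=\frac{n_c}\phi\|Q_B\xi_h\|^2,\qquad\beta^\perp=(I-P_\alpha)\beta .$$
For $u\in E_U$,
$$\|Qu\|\le C(\|Q_\alpha u\|+\|Q_Bu\|). \tag{4}$$
Indeed, write $v=Qu=v_1+v_2$, with $v_1$ supported on $\alpha$ and $v_2$ on $B\setminus\alpha$. Condition 2 gives $\|v_1\|+\|v_2\|\le C\|v\|$. Also $v=Qv=Q_\alpha v_1+Q_Bv_2$, so $\|v\|^2=\langle Q_\alpha u,v_1\rangle+\langle Q_Bu,v_2\rangle$.

**Lemma 1.** *With probability tending to one, the following hold.*

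*(a) $\max_i\|\psi_i\|_\infty\le CM^2$ and $\|\bar S\|_\infty\le C\sqrt{\log p/n}\le C/\sqrt{n_c}$. For all sparse $u$, $\big|u'\hat\Sigma u-\phi\|u\|^2\big|\le\sqrt\eta\,\|u\|^2$.*

*(b) For every $j\ge1$, the sum of $e^{(1-3\delta)V/2}$ over all pairs with $|\alpha\triangle B|=j$ is at most $p^{(1+\delta)(k+j)}$.*

*Proof.* Condition 1 gives $\ddot b(v+w)\le\ddot b(v)e^{c_b|w|}$. The formula for the cumulant generating function of an exponential family then yields
$$\log Ee^{x\varepsilon_i}\le\tfrac12\phi\,\ddot b(x_i'\beta)\,x^2e^{c_b\phi|x|}. \tag{5}$$
For sparse $u$ with $\|u\|=1$, we have $|x_i'u|\le CK\sqrt q$. Since $Kq\sqrt{\log p/n}\le Kq/\sqrt{n_c}\to0$, (5) and Chernoff's bound give
$$P\{\sqrt{n/\phi}\,\bar S'u>x\}\le e^{-(1-o(1))x^2/2}, \tag{6}$$
uniformly in $u$ and in $0\le x\le C\sqrt{q\log p}$. A union bound over coordinates gives the bound on $\bar S$.

Taking $x=\pm1$ in (5) gives $P\{|\varepsilon_i|>x\}\le2e^{CK-x}$. So $\max_i|\varepsilon_i|\le CM$ with probability tending to one. For large $C$, truncation at this level changes each $E(\psi_{il_1}\psi_{il_2})$ by at most $1/n$. Hoeffding's inequality for the truncated variables shows that all entries of $\hat\Sigma-\phi H$ are $O(M^4\sqrt{\log p/n})$, hence $O(M^4/\sqrt{n_c})$. Since $qM^4/\sqrt{n_c}=o(\sqrt\eta)$, part (a) follows.

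Under (a), $V\le Cq\log p$ for every pair. Apply (6) on a $\delta$-net of the unit sphere in the range of $Q$. For $x\le Cq\log p$, this gives $P\{V>x\}\le(3/\delta)^je^{-(1-2\delta)x/2}$. Integrating,
$$E\big[e^{(1-3\delta)V/2};\ V\le Cq\log p\big]\le C^j .$$
There are at most $p^{k+j}$ pairs for a given $j$. By Markov's inequality, the probability that (a) holds and (b) fails is at most $\sum_{j\ge1}(Cp^{-\delta})^j\to0$. ∎

### 6.2 Bounds for the Random Splits

Fix data for which the events in Lemma 1 and Condition 3 hold, and let $\mathcal P$ be the union of the candidates. Probabilities in this subsection refer to the splits alone, and the bounds are uniform in the data.

We use Hoeffding (1963, Theorem 4): the expectation of a convex function of a sample sum is no larger without replacement than with replacement. In particular, the Hoeffding and Bernstein inequalities hold for sampling without replacement. The proof of part (c) below combines the characteristic function approach to small-ball bounds (Esseen, 1966) with sampling from random groups (Rao, Hartley and Cochran, 1962).

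**Lemma 2.** *Below, $\Pi$ denotes an orthogonal projection of rank $m$ in some $E_U$ with $U\subset\mathcal P$ and $|U|\le2q$. It may depend on the data. Put $Y_h=n_c\|\Pi\xi_h\|^2/\phi$ and $\bar Y=r^{-1}\sum_hY_h$.*

*(a) There is an event $\mathcal E$, of probability tending to one, on which the following hold for all $h$ and all coordinates in $\mathcal P$. The entries of $S_h-\bar S$ are at most $C\sqrt{M/n_c}$ in absolute value. The entries of $\nabla^2L_{s_h^c}(\beta)-H$ and $\nabla^2L_{s_h}(\beta)-H$ are at most $CM^{7/2}/\sqrt{n_c}$ in absolute value.*

*(b) For each $\Pi$ and $x>0$,*
$$P\Big\{\mathcal E,\ |\bar Y-m|>Cm\big(\sqrt\eta+\kappa^{-1}+\sqrt{x/r}+x/r\big)\Big\}\le2e^{-x}.$$

*(c) The splits can be generated so that they are conditionally independent given a $\sigma$-field $\mathcal G$ and, with probability tending to one,*
$$E(e^{-\lambda Y_h/2}\mid\mathcal G)\le(1+\lambda)^{-(1-\delta)m/2}\quad\text{for all }h,\ \Pi\text{ and }0\le\lambda\le1/\eta .$$

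*Proof.* Put $T^2=n_c/(M^5q)$, so that $T^2\eta\ge M^5q$. For sparse $u$ with $\|u\|=1$, let $Z_h(u)=\sqrt{n_c/\phi}\,(S_h-\bar S)'u$. By Lemma 1(a),
$$\max_i\frac{|\psi_i'u|}{\sqrt{n_c\phi}}\le CM^2\sqrt{q/n_c}=o(1/T),\qquad EZ_h(u)^2=\frac{n_v}{n-1}\frac{u'\hat\Sigma u}{\phi}=1+O(\sqrt\eta+\kappa^{-1}). \tag{7}$$
Bernstein's inequality gives
$$P\{|Z_h(u)|>x\}\le2e^{-cx^2},\qquad0\le x\le T. \tag{8}$$

(a) For the scores, apply (8) with $x=C\sqrt M$ in each coordinate direction. For the construction Hessians, apply Hoeffding's inequality to summands bounded by $K^3$. There are at most $2rp_0^2$ events, and $M\ge\log(nrp_0)$, so a union bound applies. The deviation of a validation Hessian is $-n_c/n_v$ times that of the construction Hessian.

(b) Let $u_1,\dots,u_m$ be an orthonormal basis of the range of $\Pi$. On $\mathcal E$, $Z_h(u_l)^2\le CMq\le T^2$. So on $\mathcal E$, $Y_h$ equals
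$$\tilde Y_h=\sum_{l=1}^m\min\{Z_h(u_l)^2,T^2\}.$$
By (8), the $\tilde Y_h$ are i.i.d. with sub-exponential norm at most $Cm$. Since $|Z_h(u_l)|\le n$ and $T^2\ge M^5$, truncation changes each mean in (7) by at most $1/n$. Bernstein's inequality for sub-exponential variables now gives (b).

(c) Let $J=\lceil5/\delta\rceil$, so that $Jn_c\le n$. Independently for each $h$, draw an ordered sample of $Jn_c$ distinct indices and divide it into $n_c$ consecutive groups of size $J$. Form $s_h^c$ by choosing one index uniformly from each group. By symmetry, $s_h^c$ is uniformly distributed. Let $\mathcal G$ be generated by the groups.

Let $\Sigma_h$ be the average of the within-group covariances of the $\psi_i$, with divisor $J$. Then
$$E\Sigma_h=(1-1/J)\frac n{n-1}\hat\Sigma .$$
Changing one sampled index changes an entry of $\Sigma_h$ by at most $CM^4/n_c$. Reveal the indices one at a time. The conditional laws for two values of the next index are coupled by exchanging those values, which alters at most two positions. So the Doob martingale has $Jn_c$ increments, each bounded by $CM^4/n_c$.

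By Azuma's inequality, with probability tending to one, all entries of all $\Sigma_h-E\Sigma_h$ indexed by $\mathcal P$ are $O(M^{9/2}/\sqrt{n_c})$. On this event, $u'\Sigma_hu\ge\phi(1-2/J)\|u\|^2$ for all sparse $u$ supported on $\mathcal P$.

Condition on such groups. The claim is trivial if $m=0$ or $\lambda=0$, so assume both are positive. Up to a constant shift, $\zeta=(Z_h(u_l))_{l\le m}$ is a sum of $n_c$ independent vectors, and its covariance is at least $(1-2/J)I$. Let $w$ be one summand and $\tilde w$ an independent copy. For $\|v\|_2\le T$, (7) shows that $v'(w-\tilde w)=o(1)$ uniformly. Hence
$$|Ee^{iv'w}|^2=E\cos\{v'(w-\tilde w)\}\le1-(1-o(1))\operatorname{Var}(v'w).$$
Multiplying over the groups gives $|Ee^{iv'\zeta}|\le e^{-(1-\delta/2)\|v\|_2^2/2}$ for $\|v\|_2\le T$.

Let $G\sim N(0,I_m)$ be independent of $\zeta$. Since $Y_h=\|\zeta\|_2^2$,
$$\begin{aligned}Ee^{-\lambda Y_h/2}=Ee^{i\sqrt\lambda G'\zeta}&\le\{1+(1-\delta/2)\lambda\}^{-m/2}+P\{\|G\|_2^2>T^2/\lambda\}\\&\le(1+\lambda)^{-(1-\delta/2)m/2}+2^{m/2}e^{-T^2/(4\lambda)}.\end{aligned}$$
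Now $T^2/\lambda\ge M^5q$, $m\le2q$ and $\log(2+2\lambda)\le CM$. Thus $e^{-T^2/(8\lambda)}\le(2+2\lambda)^{-m/2}$. Also $e^{-T^2/(8\lambda)}\le8\lambda/T^2\le(\delta/4)\log(1+\lambda)$, as one checks separately for $\lambda\le1$ and $\lambda>1$. The last display is therefore at most
$$(1+\lambda)^{-(1-\delta/2)m/2}\{1+(\delta/4)\log(1+\lambda)\}\le(1+\lambda)^{-(1-\delta)m/2}.\qquad∎$$

### 6.3 Comparing Two Models on One Split

The probability that a score is very small matters here, so we need an expansion whose error is mostly relative to the size of the scores.

**Lemma 3.** *Let the data be as in Section 6.2, and suppose $\mathcal E$ occurs. Let $B=\alpha_*$ and let $\alpha$ be another candidate. Then $\hat\beta_{h,B}$ exists, and*
$$D_h=\frac{2n_c}{\phi}\big[L_{s_h}(\hat\beta_{h,\alpha})-L_{s_h}(\hat\beta_{h,B})\big]$$
*satisfies*
$$D_h\ge(1-\delta)Y_h^\alpha-2Y_h^B-(1+\delta)\frac V\kappa+c\min\{n_c\|\beta^\perp\|^2,tM^2\}-Cj\eta . \tag{9}$$
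*If $\alpha$ is correct, then also*
$$|D_h-Y_h^\alpha+Y_h^B|\le C\big\{V/\kappa+(\sqrt\eta+\kappa^{-1})(Y_h^\alpha+Y_h^B)+j\sqrt\eta\big\}. \tag{10}$$

*Proof.* We drop $h$ and take gradients and Hessians in $E_U$. Put $f=n_c/n_v$. At $\beta$, the construction gradient is $-g$ and the validation gradient is $-g^v$, where $g^v=\bar g-f\xi$. Define
$$\rho=M\sqrt{|U|/n_c},\qquad\omega=C\sqrt{M|B|/n_c},\qquad\tau=M^4|U|/\sqrt{n_c}.$$
By Lemmas 1(a) and 2(a), the norms of $g,g^v,\xi$ are $o(\rho)$, and those of $P_Bg,P_Bg^v$ are at most $\omega=o(\rho)$. Since $|U|^2|B|\le2d^3+2m^2d\le2j(d^3+q^2)$,
$$\tau\le\sqrt\eta,\qquad n_c\tau^2\omega^2\le j\eta. \tag{11}$$

On the ball $\mathcal B=\{\gamma\in E_U:\|\gamma-\beta\|\le\rho\}$, we have $\max_i|x_i'(\gamma-\beta)|\le CM^2|U|/\sqrt{n_c}$. By Condition 1 and Lemma 2(a), both Hessians are within $\tau$ of the identity in operator norm throughout $\mathcal B$.

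For $u\in E_B$ with $\|u\|=5\omega$,
$$L_{s^c}(\beta+u)-L_{s^c}(\beta)\ge-\omega\|u\|+\|u\|^2/4>0 .$$
By convexity, $\hat\beta_B$ exists, and $u_B=\hat\beta_B-\beta$ has norm at most $5\omega$. Its score equation gives $u_B=P_Bg+O(\tau\omega)$. If $\alpha$ is correct, the same argument shows that $\hat\beta_\alpha$ exists and lies in $\mathcal B$. If $\hat\beta_\alpha$ does not exist, (9) is trivial.

*Case 1: $\hat\beta_\alpha\notin\mathcal B$.* On the boundary of $\mathcal B$, $L_s-L_s(\beta)\ge(1/2-o(1))\rho^2$. By convexity, the same bound holds outside $\mathcal B$. Moreover, $L_s(\hat\beta_B)-L_s(\beta)=o(\rho^2)$ and $\|\xi\|^2=o(\rho^2)$. Thus $D\ge Y^\alpha+M^2|U|/(2\phi)$, which implies (9).

*Case 2: $\hat\beta_\alpha\in\mathcal B$.* Put
$$\Delta=\hat\beta_\alpha-\hat\beta_B,\qquad\Delta_0=(Q_\alpha-Q_B)g-\beta^\perp,\qquad Z=\|\beta^\perp\|+\|Q\xi\|+\|Q\bar g\| .$$
The score equation for $\alpha$ gives $P_\alpha(u_B+\Delta)=P_\alpha g+O(\tau(\omega+\|\Delta\|))$, and $(I-P_\alpha)(u_B+\Delta)=-\beta^\perp$ exactly. Since $\|\Delta_0\|\le2Z$ and $\tau\to0$,
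$$\|\Delta-\Delta_0\|\le C\tau(\omega+Z),\qquad\|\Delta\|\le C(Z+\tau\omega). \tag{12}$$
At both estimators the construction gradient is orthogonal to $E_A$. Subtracting these two score equations gives the sharper bound
$$\|P_A\Delta\|\le\tau\|\Delta\|. \tag{13}$$

Taylor's formula at $\hat\beta_B$ gives
$$L_s(\hat\beta_\alpha)-L_s(\hat\beta_B)=\langle u_B-g^v,\Delta\rangle+\tfrac12\|\Delta\|^2+O(\tau\omega\|\Delta\|+\tau\|\Delta\|^2).$$
Decompose the inner product using $I=P_A+Q$. The $P_A$ part is $O(\tau\omega\|\Delta\|)$ by (13). For the other part,
$$Q(u_B-g^v)=Q_Bg-Q\bar g+O(\tau\omega+fZ).$$
With (12), this shows that
$$\frac{\phi D}{n_c}=2\langle Q_Bg-Q\bar g,\Delta_0\rangle+\|\Delta_0\|^2+\mathcal R,\qquad|\mathcal R|\le C\{(\tau+f)Z^2+\tau\omega Z+\tau^2\omega^2\}.$$
The main term equals $\|Q_\alpha g-\beta^\perp-Q\bar g\|^2-\|Q_Bg-Q\bar g\|^2$. Substituting $g=\bar g+\xi$ and using orthogonality,
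$$\frac{\phi D}{n_c}=\|Q_\alpha\xi\|^2-\|Q_B\xi\|^2+\|\beta^\perp+(I-P_\alpha)\bar g\|^2-\|(I-P_B)\bar g\|^2+\mathcal R. \tag{14}$$

Both $\|(I-P_\alpha)\bar g\|$ and $\|(I-P_B)\bar g\|$ are at most $\|Q\bar g\|$. Also,
$$\|\beta^\perp+(I-P_\alpha)\bar g\|^2\ge\frac\delta2\|\beta^\perp+(I-P_\alpha)\bar g\|^2\ge\frac\delta4\|\beta^\perp\|^2-\frac\delta2\|Q\bar g\|^2 .$$
By (4), Young's inequality and $\tau+f\to0$,
$$|\mathcal R|\le\frac\delta8\big(\|\beta^\perp\|^2+\|Q_\alpha\xi\|^2+\|Q_B\xi\|^2+\|Q\bar g\|^2\big)+C\tau^2\omega^2 .$$
Inserting these bounds and (11) in (14) proves (9). For (10), use (14) with $\beta^\perp=0$, together with (4), (11) and $\tau\omega Z\le\sqrt\eta Z^2+\tau^2\omega^2/\sqrt\eta$. ∎

### 6.4 Proof of Theorem 1

Since $\Psi_n$ is nondecreasing in its first argument, we may assume $\Psi_n(1-8\delta,1/\eta)\to\infty$ with $\delta\le1/10$. Denote this value by $\Psi$, and let $\lambda$ attain it. Positivity of $\Psi$ implies $\lambda>0$ and $r\lambda>2\theta\log p$. Thus $\kappa>2\log p$, and the lemmas apply. Fix data as in Section 6.2 and put $B=\alpha_*$.

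*Step 1: omitted variables.* For $l\in B$, let $\Pi_l=P_B-P_{B\setminus\{l\}}$, which has rank one. The norm $\|Q_B\xi_h\|$ is the distance from $P_B\xi_h$ to $E_A$, and $\|\Pi_l\xi_h\|$ is its distance to $E_{B\setminus\{l\}}$. So Condition 2 gives
$$\|Q_B\xi_h\|^2\le c^*\sum_{l\in B\setminus\alpha}(P_B\xi_h)_l^2\le\frac{c^*}{c_*}\sum_{l\in B\setminus\alpha}\|\Pi_l\xi_h\|^2 .$$
Apply Lemma 2(b) to each $\Pi_l$ with $x=\log d+x_n$, where $x_n\to\infty$. With probability tending to one, all candidates satisfy
$$\bar Y^B\le Ctx_n(1+r^{-1}\log d).$$

If $t\ge1$, then on the event in (3) the candidate $\alpha$ is incorrect. Hence $t\le(k+1)|\mathcal O\setminus\alpha|$, and $\|\beta^\perp\|^2\ge c_*t\beta_*^2/(k+1)$. By Condition 5 and $M^2\gg1+\log d$, we can let $x_n$ grow so slowly that
$$c\min\{n_c\|\beta^\perp\|^2,tM^2\}-2\bar Y^B\ge2t .$$
This inequality is trivial when $t=0$. Summing (9) over $h$, we find that outside one event of vanishing probability, $\hat\Gamma_\alpha\le\hat\Gamma_B$ implies
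$$(1-\delta)\sum_{h=1}^rY_h^\alpha\le r\{(1+\delta)V/\kappa-2t+Cj\eta\}. \tag{15}$$

*Step 2: one candidate.* The right side of (15) depends only on the data. Put $\mu=\lambda(1-3\delta)/(1+\delta)$, so that $\mu\ge\lambda/2$ and $(1-5\delta)\lambda\le(1-\delta)\mu\le1/\eta$. Multiply (15) by $\mu/2$, and apply the exponential Markov inequality and Lemma 2(c). Using $1+(1-5\delta)\lambda\ge(1+\lambda)^{1-5\delta}$, we obtain
$$P\{(15)\mid\mathcal G\}\le e^{\theta(1-3\delta)V/2}\,e^{-\mu rt}\,e^{C\lambda\eta rj}\,(1+\lambda)^{-(1-6\delta)rm/2}.$$
Here $e^{-\mu rt}\le(1+\lambda)^{-rt/2}$. Since $\lambda/\log(1+\lambda)$ is increasing and $\lambda\le1/\eta$,
$$\lambda\eta\le\frac{\log(1+\lambda)}{\log(1+1/\eta)}=o(\log(1+\lambda)).$$
Consequently,
$$P\{(15)\mid\mathcal G\}\le e^{\theta(1-3\delta)V/2}(1+\lambda)^{-(1-7\delta)rj/2}. \tag{16}$$

*Step 3: all candidates.* For at most $N^j$ nonnegative numbers $z_\alpha$,
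$$\sum z_\alpha^\theta\le N^{j(1-\theta)_+}\Big(\sum z_\alpha\Big)^\theta .$$
This is Hölder's inequality when $\theta\le1$, and superadditivity when $\theta\ge1$. Apply it with $z_\alpha=e^{(1-3\delta)V/2}$ to the candidates at distance $j$ from $B$. By Lemma 1(b) and $k+j\le(k+1)j$, the sum of (16) over these candidates is at most
$$\exp\Big\{-\frac j2\Big[(1-7\delta)r\log(1+\lambda)-2(1+\delta)\theta(k+1)\log p-2(1-\theta)_+\log N\Big]\Big\}.$$
Because $1-7\delta\ge(1+\delta)(1-8\delta)$, the bracket is at least $(1+\delta)\Psi$. Finally, $\sum_{j\ge1}e^{-j\Psi/2}\to0$. ∎

### 6.5 Proof of Theorem 2

By monotonicity, it suffices to consider $\Psi=\Psi_n(1+5\delta,n_c)$ with $\delta\le1/10$. We show that for every sufficiently small $c_0>0$ there is $c_1>0$ such that
$$P\{\hat\alpha\ne\mathcal O\}\ge(1-c_0)\{1-\exp(-c_1e^{-\Psi/2})\}-o(1). \tag{17}$$
Part (i) follows at once, and part (ii) follows by letting $c_0\downarrow0$.

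Write $\tilde O(a_n)$ for quantities that, for each fixed $c>0$, are bounded by $n^ca_n$ with probability tending to one, simultaneously over all splits, pairs of splits and noise variables. The union bounds below use $r+\log p=n^{o(1)}$.

Let $X$ be the $n\times d_0$ matrix of true variables, and let $\mathcal F$ be generated by $X$, $\varepsilon$ and the splits. Given $\mathcal F$, the noise columns are i.i.d. $N(0,I_n)$.

*Step 1: an exact formula.* Fix a noise column $z$ and put $W=z'e/\|e\|_2$. For split $h$, let the subscripts $c$ and $v$ select the construction and validation rows. Define
$$e_h=y-X(X_c'X_c)^{-1}X_c'y_c,\qquad\tilde z=z-X(X_c'X_c)^{-1}X_c'z_c,$$
$$Z_h=z_c'e_{h,c}/\sqrt{n_c},\qquad G_h=\sqrt{n_c}\,\tilde z_v'e_{h,v}/n_v .$$
By Gaussian concentration, $a_c=\|\tilde z_c\|_2^2/n_c$ and $a_v=\|\tilde z_v\|_2^2/n_v$ are both $1+\tilde O(n_c^{-1/2})$. Adding $z$ to the model changes the residual to $e_h-Z_h\tilde z/(\sqrt{n_c}a_c)$. So the increase in validation loss, multiplied by $2n_c$, is
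$$D_h=\frac{a_v}{a_c^2}Z_h^2-\frac2{a_c}Z_hG_h. \tag{18}$$

Put $m_h=X_v'e_{h,v}/n_v$, and write
$$-\sqrt{n_c}\,z_c'X_c(X_c'X_c)^{-1}m_h=\sigma_hU_h,$$
where $\sigma_h>0$ is $\mathcal F$-measurable and $U_h$ is standard normal given $\mathcal F$. We have $\|e\|_2=\sqrt n+\tilde O(1)$ and $\|e_h-e\|_2=\tilde O(\sqrt\kappa)$. Therefore $z'e_h=\sqrt nW+\tilde O(\sqrt\kappa)$. Since $z_v'e_{h,v}=z'e_h-\sqrt{n_c}Z_h$, we get, with $f=n_c/n_v\to0$,
$$G_h=(1+f)W/\sqrt\kappa-fZ_h+\sigma_hU_h+\tilde O(n^{-1/2}). \tag{19}$$

Next,
$$m_h=X_v'\varepsilon_v/n_v-(X_v'X_v/n_v)(X_c'X_c)^{-1}X_c'\varepsilon_c .$$
Given $X$ and the splits, this is centered Gaussian. With probability tending to one, its covariance is $(1+o(1))I/n_c$ and $\sigma_h=(1+o(1))\|m_h\|_2$, uniformly in $h$. Gaussian tail bounds, and the boundedness of the normal density, give
$$\sigma_h=\tilde O(n_c^{-1/2}),\qquad1/\sigma_h=\tilde O(n_c^{1/2}). \tag{20}$$

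*Step 2: joint distributions.* Given $\mathcal F$, the variables $W,Z_h,U_h$ are linear in $z$. Their covariances are the inner products of their coefficient vectors.

Up to errors of Euclidean norm $\tilde O(n_c^{-1/2})$, the coefficient vectors of $W$ and $Z_h$ are $\varepsilon/\sqrt n$ and $\varepsilon1_{s_h^c}/\sqrt{n_c}$. By Chebyshev's inequality, the sum of $\varepsilon_i^2$ over one construction set is $n_c+\tilde O(\sqrt{n_c})$. Over the intersection of two construction sets it is $n_c/\kappa+\tilde O(\sqrt{n_c})$. Set
$$\zeta_h=\frac{Z_h-W/\sqrt\kappa}{\sqrt{1-1/\kappa}} .$$
It follows that $(W,\zeta_1,\dots,\zeta_r)$ has covariance $I+\tilde O(n_c^{-1/2})$, entrywise.

The coefficient vector of $U_h$ is a unit vector in the column space of $X_c$, so it is orthogonal to that of $Z_h$. Both vectors are supported on $s_h^c$ and have entries $\tilde O(n_c^{-1/2})$. The coefficient vector of $W$ has entries $\tilde O(n^{-1/2})$. By Markov's inequality, two construction sets share $\tilde O(n_c/\kappa)$ indices. Hence $(W,Z_1,\dots,Z_r,U_1,\dots,U_r)$ has covariance $I+\tilde O(n_c^{-1/2}+\kappa^{-1/2})$, entrywise.

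We use the following consequence of the Gaussian density formula. Suppose a centered Gaussian vector has dimension $n^{o(1)}$ and covariance $I+O(n^{-c})$ entrywise. Then its density is $1+o(1)$ times the standard normal density, uniformly on centered balls of radius $n^{o(1)}$.

*Step 3: choice of a level.* For $u\ge0$, define the nonnegative, nonincreasing function
$$\mathcal I(u)=\max_{0\le\lambda\le n_c}\{(1+5\delta)\log(1+\lambda)-\lambda u\}.$$
The amount subtracted in (2) equals $\max_{0\le x\le\log N}\{2\theta(\log p-x)+2x\}$. The resulting objective is continuous, concave in $\lambda$ and affine in $x$, on compact intervals. So the maximum and minimum can be interchanged (Sion, 1958), and there is $x\in[0,\log N]$ with
$$r\,\mathcal I\big(2(\log p-x)/\kappa\big)=2x+\Psi .$$

Take $c_0\le1/4$ so small that $P\{\chi_1^2>2(1-\delta)y\}\ge c_0e^{-y}$ for all $y\ge0$. Define $w$ and $u$ by
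$$P\{\chi_1^2>w\}=c_0e^x/p,\qquad u=\frac{w}{(1-\delta)\kappa}.$$
Then $1\le w=O(\log p)$ and $w\ge2(1-\delta)(\log p-x)$. Hence
$$r\,\mathcal I(u)\le2x+\Psi. \tag{21}$$
The event $\mathcal W=\{\sqrt w<W<\sqrt w+1\}$ has probability at least $cc_0e^x/p$, by log-concavity of the normal tail.

*Step 4: columns that beat the true model.* We define when a noise column is *flagged*, distinguishing two cases.

*Case 1: $u\ge n_c^{-1+\delta}$.* Put $v=\min\{1,(1-2\delta)u\}$. Flag the column if $\mathcal W$ occurs and $\sum_h\zeta_h^2\le rv$.

On $\mathcal W$, the last two terms of (19) are $o(W/\sqrt\kappa)$, by (20). So (18) becomes
$$D_h=\zeta_h^2-W^2/\kappa+o(\zeta_h^2+W^2/\kappa).$$
Since $W^2/\kappa\ge(1-\delta)u$, a flagged column has $\sum_hD_h<0$.

Put $\lambda=1/v-1\le n_c$. The probability $P\{(1-\delta)r\le\chi_r^2\le r\}$ is positive for each $r$ and tends to $1/2$, so it is bounded below. Rescaling the normal integral by $\sqrt v$ therefore gives
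$$P\{\chi_r^2\le rv\}\ge c\,v^{r/2}e^{(1-\delta)(1-v)r/2}=c\exp\Big\{-\frac r2[\log(1+\lambda)-(1-\delta)\lambda v]\Big\}\ge c\,e^{-r\mathcal I(u)/2}.$$
The last step is immediate if $v=1$. Otherwise it follows from $(1-\delta)(1-2\delta)\ge1/(1+5\delta)$.

*Case 2: $u<n_c^{-1+\delta}$.* Here $\kappa\ge n_c^{1-\delta}$, because $w\ge1$. Taking $\lambda=n_c^{1-\delta}$ shows that $\mathcal I(u)\ge(1+3\delta)\log n_c$ for large $n$. Flag the column if $\mathcal W$ occurs and, for every $h$,
$$0<Z_h<n_c^{-1/2-\delta},\qquad1<U_h<2 .$$
By (19) and (20), a flagged column has $G_h\ge(1-o(1))\sigma_h\gg Z_h>0$. So every $D_h$ is negative, by (18). Under the standard normal law, the displayed constraints have probability at least $(cn_c^{-1/2-\delta})^r\ge e^{-r\mathcal I(u)/2}$.

In both cases, with probability tending to one, every flagged variable $l$ satisfies $\hat\Gamma_{\mathcal O\cup\{l\}}<\hat\Gamma_{\mathcal O}$. By Step 2 and (21), on an $\mathcal F$-event of probability tending to one, each column is flagged with conditional probability at least $cc_0e^{-\Psi/2}/p$.

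*Step 5: membership in $\mathcal A_N$.* The columns are independent given $\mathcal F$. So some column is flagged with conditional probability at least $1-\exp(-c_1e^{-\Psi/2})$.

Condition further on the index of the first flagged column. Flagging implies $W^2>w$, so conditioning a column to be unflagged cannot increase its probability of having $W^2>w$. The expected number of other columns with $W^2>w$ is thus at most $c_0e^x\le c_0N$. With probability at least $1-c_0$ there are fewer than $N$ of them, and the flagged variable then gives a member of $\mathcal A_N$. This proves (17). ∎

### 6.6 Proof of Theorem 3

(i) First apply Theorem 1 to the subfamily consisting of $B=\alpha_*$ and the incorrect candidates, with $N=R$. Its criterion holds with $\lambda=1$, because $\kappa\gg k\log p$ and $r\gg\log R$. So no incorrect candidate is selected, with probability tending to one.

Now let $\alpha$ be correct, with $|\alpha|>|B|$. Then $t\le k$ and $m-t\ge1$, so
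$$j+k\le(3k+1)(m-t).$$
Choose $x$ with $\log R\ll x\ll r/k^2$. By Lemma 2(b) and a union bound, with probability tending to one all such candidates satisfy
$$\bar Y^\alpha=m\{1+o(1/k)\},\qquad\bar Y^B=t\{1+o(1/k)\}.$$
By Lemma 1(b), $V/\kappa\le C(j+k)\log p/\kappa=o(m-t)$. Since $\sqrt\eta+\kappa^{-1}=o(1/k)$, averaging (10) over $h$ gives
$$2n_c(\hat\Gamma_\alpha-\hat\Gamma_B)/\phi=(1+o(1))(m-t)>0,$$
uniformly in $\alpha$.

(ii) Let $B=\mathcal O\cup\{1\}$ and $\alpha=\mathcal O\cup\{2,3\}$, and pass to a subsequence on which $r$ is constant. Fix data as in Section 6.2. A standardized sum sampled without replacement is asymptotically normal if its centered, standardized summands are uniformly $o(1)$ (Hájek, 1960). By (7) and the Cramér–Wold device, the independent vectors $\sqrt{n_c/\phi}\,Q\xi_h$ are therefore asymptotically standard normal in the three-dimensional range of $Q$.

This range contains a unit vector $u$ with $Q_\alpha u=0$, and (4) gives $\|Q_Bu\|\ge c$. With probability bounded away from zero, all $r$ vectors lie in a small fixed neighborhood of $u$, where $Y_h^\alpha-Y_h^B\le-c^2/2$. On that event and $\mathcal E$, the right side of (10) is $o(1)$. Hence $\hat\Gamma_\alpha<\hat\Gamma_B$ with probability bounded away from zero. ∎
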